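\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bX}{\mathbb X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vg}{\boldsymbol g}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\GS}{GS}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The optimal constant for the $L^q$ empirical process\\ on sub-Gaussian subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $1\le q\le2$, we prove a lower bound with the optimal constant for the $L^q$ empirical process indexed by the $L^q$ unit sphere of a $d$-dimensional sub-Gaussian space of functions. Suppose that $d\to\infty$, that the sample size $N$ satisfies $N/d\to\infty$, and that the sub-Gaussian constant stays bounded. Then, whatever the distribution, both one-sided suprema are at least $(\kappa_q-o(1))\sqrt{d/N}$ with high probability, and the Gaussian distribution attains this value. The constant is explicit: $\kappa_2=2$ and $\kappa_1=\int_0^1(1-t^2)^{-1/4}dt=1.198\ldots$ This determines how far the upper bound of Shang \cite{Sh} can be improved on such classes. As corollaries, in the same regime, we obtain the sharp sample size for the almost isometric property in the $\ell_q$ norm and the exact asymptotic distortion of a uniformly distributed section of the unit ball of $\ell_q^N$.
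\end{abstract}

\section{Introduction}
Let $1\le q\le2$ and let $X$ be a random vector in $\bR^d$. We assume that $X$ is isotropic and $L$-sub-Gaussian, that is,
\[
\bE\ip Xv^2=|v|^2,\qquad \|\ip Xv\|_{\psi_2}\le L|v|\qquad(v\in\bR^d).
\]
The vector need not be centred, and its coordinates need not be independent. Thus the functions $\ip\cdot v$ form an arbitrary $d$-dimensional space on which $\|\cdot\|_{\psi_2}\le L\|\cdot\|_{L^2}$. Let $X_1,\dots,X_N$ be independent copies of $X$, and write $P_Nf=\frac1N\sum_if(X_i)$ and $Pf=\bE f(X)$. We study the two one-sided suprema of the $L^q$ empirical process,
\begin{equation}\label{eq:Delta}
\Delta^\pm=\sup\Big(\pm(P_N-P)|\ip\cdot v|^q:\ \|\ip Xv\|_{L^q}=1\Big).
\end{equation}

Generic chaining bounds for the $L^q$ process of a sub-Gaussian class were obtained by Al-Ghattas, Chen and Sanz-Alonso \cite{ACS} for $q\ge2$, and by Shang \cite{Sh} for $1\le q\le 2$. For the class in \eqref{eq:Delta} and $N\ge d$, \cite[Theorem 1]{Sh} gives
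\[
\max\{\Delta^+,\Delta^-\}\le C(q,L)\sqrt{d/N}
\]
with probability at least $1-e^{-d}$. The optimality statement in \cite[Remark 1]{Sh} concerns a three-point class, so it does not test the dependence on the dimension. When $q=2$ and the coordinates are i.i.d., the Bai--Yin law \cite{BY} points to the constant $2$. When $X$ is Gaussian, Gordon's comparison inequality \cite{Go} gives the upper bound $(q\,m_q^{-1/q}+o(1))\sqrt{d/N}$ as $d,N/d\to\infty$. Here and below $g$ is a standard Gaussian variable and $m_r=\bE|g|^r$. This leads to the following question.
\begin{framed}
\centering
How small can the constant in front of $\sqrt{d/N}$ be, and which distribution attains it?
\end{framed}
To state the answer, let $(g,g_t)$ be a pair of standard Gaussian variables with correlation $t$, and put
\begin{equation}\label{eq:kappa}
\xi_q(t)=\frac{\bE|g|^q|g_t|^q}{m_q^2},\qquad
\kappa_q=\int_0^1\sqrt{\xi_q''(t)}\,dt
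=q\int_0^1{}_2F_1\big(1-\tfrac q2,1-\tfrac q2;\tfrac12;t^2\big)^{1/2}dt .
\end{equation}
The last equality is checked in Lemma~\ref{lem:xi}. In particular,
\[
\kappa_2=2,\qquad \kappa_1=\int_0^1(1-t^2)^{-1/4}dt=\frac{\sqrt\pi\,\Gamma(3/4)}{2\,\Gamma(5/4)}=1.198\ldots
\]
Our main result is a lower bound that holds for every distribution. It is proved in Section~\ref{sec:proof}, together with the matching example.

\begin{Theorem}\label{th:lower}
Let $1\le q\le2$, $L\ge1$ and $\eps>0$. There exist $d_0\in\mathbb N$ and $c>0$, depending only on $q,L,\eps$, such that the following holds for $d\ge d_0$ and $N\ge d_0d$. For every isotropic $L$-sub-Gaussian vector $X$ in $\bR^d$, with probability at least $1-e^{-cd}$,
\[
\min\{\Delta^+,\Delta^-\}\ge(\kappa_q-\eps)\sqrt{d/N}.
\]
\end{Theorem}

\begin{Theorem}\label{th:gauss}
Let $1\le q\le2$ and $\eps>0$, and let $X$ be a standard Gaussian vector. There exist $d_0\in\mathbb N$ and $c>0$, depending only on $q,\eps$, such that for $d\ge d_0$ and $N\ge d_0d$, with probability at least $1-e^{-cd}$,
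\[
\max\{\Delta^+,\Delta^-\}\le(\kappa_q+\eps)\sqrt{d/N}.
\]
\end{Theorem}

So, to first order, no sub-Gaussian distribution does better than the Gaussian one. Others can do worse (Remark~\ref{rem:worse}), and the independence of the sample cannot be dropped (Corollary~\ref{cor:sections}). The theorems also show that Gordon's constant is not sharp for any $q<2$. Indeed, the Cauchy--Schwarz inequality gives
\[
\kappa_q<\xi_q'(1)^{1/2}=q\,m_{2q-2}^{1/2}/m_q\le q\,m_q^{-1/q}.
\]
For $q=1$ the right-hand side is $\sqrt{\pi/2}=1.253\ldots$

The range $q\le2$ plays two roles. First, $|\ip Xv|^q$ is sub-exponential, so the $L^q$ process can be replaced by its Gaussian limit as soon as $N/d$ is large. This fails beyond the phase transition at $q=2$, where the single direction $X_1$ already gives $\Delta^+\ge|X_1|^q/(Nm_q)-1$ for Gaussian $X$. Second, for Gaussian $X$ the limit is a spherical spin glass with mixture $\xi_q-1$, and we show that $(\xi_q'')^{-1/2}$ is concave for $1\le q\le 2$. This is the case in which the formula of Chen and Sen \cite{CS} for the ground state energy becomes explicit. Theorem~\ref{th:gauss} follows from these two facts. The reduction to a spin glass by Lindeberg's method is in the spirit of \cite{Ch,DMS}.

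For Theorem~\ref{th:lower}, the limit process has no rotation invariance and no such formula is available. We construct a good index $v$ by a walk that follows the top eigenvectors of a Hessian. This idea is due to Subag \cite{Su}, for spherical spin glasses. Gaussian steps whose covariance is a function of the Hessian appear in \cite{JSS}. For Gaussian data at a fixed ratio $N/d$, Montanari and Zhou \cite{MZ} and Huang, Sellke and Sun \cite{HSS} study the projections that algorithms can reach, and the control problem in \cite{MZ} formally linearizes to the integral in \eqref{eq:kappa}. A variational formula for the spherical perceptron with a bounded potential at a fixed ratio is given in \cite{OA}.

The new difficulty is that $X$ is arbitrary. Subag controls the Hessian at all points at once through the very strong large deviation bounds for the spectrum of a GOE matrix, and these are not available here. We replace them by three ingredients.
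\begin{enumerate}
\item A Lewis change of density, taken in $L^{2q}$ rather than in $L^q$, makes the Hessian at a typical point semicircular.
\item We only allow steps that give almost the same variance to almost all points of the support. This costs nothing to first order, and it makes the gain of a step concentrate strongly enough for a union bound.
\item The same restriction keeps the walk among the typical points.
\end{enumerate}
Our results concern whole subspaces rather than general classes, and we do not estimate $d_0$.

\section{Applications}
Let $\bX=[X_1|\cdots|X_N]^\top\in\bR^{N\times d}$.

\subsection{The Isomorphic Property}
The Isomorphic Property of \cite[Section 2.1]{Sh} compares the empirical and the population $L^q$ norms on all of $\bR^d$. Its almost isometric form, with accuracy $\eta$, reads
\begin{equation}\label{eq:IP}
(1-\eta)\|\ip Xv\|_{L^q}\le N^{-1/q}\|\bX v\|_q\le(1+\eta)\|\ip Xv\|_{L^q}\qquad\text{for all }v\in\bR^d .
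\end{equation}

\begin{Corollary}\label{cor:IP}
Let $1\le q\le2$, $L\ge1$ and $0<\eps<1$. There exist $d_0,\eta_0,c>0$, depending only on $q,L,\eps$, such that the following holds for $d\ge d_0$ and $0<\eta\le\eta_0$. Put $N_*=(\kappa_q/q)^2d/\eta^2$.
\begin{enumerate}
\item If $N\ge(1+\eps)N_*$ and $X$ is standard Gaussian, then \eqref{eq:IP} holds with probability at least $1-e^{-cd}$.
\item If $N\le(1-\eps)N_*$ and $X$ is isotropic and $L$-sub-Gaussian, then \eqref{eq:IP} holds with probability at most $e^{-cd}$.
\end{enumerate}
\end{Corollary}
\begin{proof}
Property \eqref{eq:IP} says that $\Delta^+\le(1+\eta)^q-1$ and $\Delta^-\le1-(1-\eta)^q$. Both thresholds equal $q\eta(1+O(\eta))$. Apply Theorems~\ref{th:lower} and~\ref{th:gauss} with a small multiple of $\eps$. For small $\eta_0$ this gives item 1, and also item 2 when $N\ge d_0d$.

If $N<d$, then $\bX$ has a kernel and \eqref{eq:IP} fails. Suppose that $d\le N<d_0d$ and that \eqref{eq:IP} has probability $p$. Stacking $d_0$ independent samples shows that it has probability at least $p^{d_0}$ for the sample size $d_0N$. For small $\eta_0$ we have $d_0d\le d_0N\le(1-\eps)N_*$, so $p^{d_0}\le e^{-cd}$.
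\end{proof}
For $q=1$ the threshold is $N_*=1.435\ldots d/\eta^2$.

\subsection{Random sections of the unit ball of $\ell_q^N$}
The distortion of a random section of $\ell_q^N$ has been estimated up to multiplicative constants in \cite{FLM,Go,PVZ}. We identify the constant when the section is uniformly distributed. The quantity $\GS$ is defined by a variational formula in Lemma~\ref{lem:GS}.

\begin{Corollary}\label{cor:sections}
Fix $1\le q<2$ and let $\kappa_q^\circ=\GS\big(\xi_q(t)-1-q^2t^2/2\big)$. Let $E$ be a uniformly distributed $d$-dimensional subspace of $\bR^N$. As $d\to\infty$ and $N/d\to\infty$, for either choice of sign,
\[
\sqrt{\frac Nd}\ \sup\Big(\pm\Big(\frac{\|x\|_q^q}{Nm_q}-1\Big):\ x\in E,\ |x|=\sqrt N\Big)\longrightarrow\kappa_q^\circ
\]
in probability. Moreover, $\kappa_q^\circ\le q\sqrt{\pi/2-1}<\kappa_q$.
\end{Corollary}
\begin{proof}
Take $E=\mathrm{Range}(\bX)$ with $X$ standard Gaussian. For $|v|=1$ put $A_v=(P_N-P)|\ip\cdot v|^q/m_q$ and $B_v=(P_N-P)\ip\cdot v^2$. By Theorem~\ref{th:gauss}, both are $O(\sqrt{d/N})$ uniformly in $v$, with probability tending to one. For $x=\sqrt N\,\bX v/|\bX v|$ we then have
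\[
\frac{\|x\|_q^q}{Nm_q}-1=\frac{1+A_v}{(1+B_v)^{q/2}}-1=(P_N-P)\phi(\ip\cdot v)+O(d/N),
\qquad\phi(s)=\frac{|s|^q}{m_q}-\frac q2s^2 .
\]
Subtracting $qs^2/2$ removes exactly the Hermite component of degree two, by \eqref{eq:hermite}. Hence the variables $\phi(\ip Xv)$ have covariance $\zeta(\ip v{v'})$, where $\zeta(t)=\xi_q(t)-1-q^2t^2/2$. Proposition~\ref{prop:clt} and Lemma~\ref{lem:GS} give the limit, as well as $\kappa_q^\circ\le(\xi_q'(1)-q^2)^{1/2}$. Finally, $\xi_q'(1)\le q^2\pi/2$ and $\kappa_q\ge q$ by Lemma~\ref{lem:xi}.
\end{proof}
Thus orthonormalizing the columns of a Gaussian matrix, which makes its rows dependent, beats every sub-Gaussian matrix with i.i.d.\ rows in this regime.

\section{Proof of Theorems~\ref{th:lower} and~\ref{th:gauss}}\label{sec:proof}

\subsection{Notation and Preliminaries}
\paragraph{Notation.} We write $\xi=\xi_q$ and $\|f\|_{\psi_\alpha}=\inf(s>0:\bE\exp(|f/s|^\alpha)\le2)$. For a $d\times d$ matrix $B$, the operator norm is $\|B\|$, and $\|B\|_{(p)}=(d^{-1}\tr|B|^p)^{1/p}$ is the normalized Schatten norm. The semicircle law on $[-2,2]$ is $\mu_{\rm sc}$. We put
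\[
\Phi_s(x)=\bE|x+\sqrt s\,g|^q,\qquad\text{so that}\qquad\partial_s\Phi_s=\tfrac12\Phi_s'' .
\]
The second distributional derivative of $|x|^q$ is the sum of a finite measure and a bounded function. Therefore, for each $j\ge2$ and $\tau>0$, the derivative $\Phi_s^{(j)}(x)$ is bounded uniformly in $x\in\bR$ and $s\ge\tau$.

\begin{Lemma}\label{lem:xi}
For $0\le t<1$,
\[
\xi''(t)=q^2\,{}_2F_1\big(1-\tfrac q2,1-\tfrac q2;\tfrac12;t^2\big)=m_q^{-2}\,\bE\,\Phi_{1-t}''(\sqrt t\,g)^2,
\]
and $q^2\le\xi''(t)\le q^2(1-t^2)^{-1/2}$. The function $(\xi'')^{-1/2}$ is concave and nonincreasing on $[0,1)$.
\end{Lemma}
\begin{proof}
Let $He_j$ be the monic Hermite polynomials. Differentiating $\bE|\sqrt{1+s}\,g|^q=m_q(1+s)^{q/2}$ at $s=0$, and using the heat equation for the Gaussian density, we get
\begin{equation}\label{eq:hermite}
\bE|g|^qHe_{2j}(g)=m_q\,q(q-2)\cdots(q-2j+2).
\end{equation}
Mehler's formula now gives $\xi(t)=\sum_{j\ge0}[q(q-2)\cdots(q-2j+2)]^2t^{2j}/(2j)!$. With $a=1-q/2\in[0,1/2]$, this yields
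\[
\xi''(t)=q^2\sum_{j\ge0}a_jt^{2j},\qquad a_0=1,\qquad a_{j+1}=\frac{j+a}{j+1/2}\cdot\frac{j+a}{j+1}\,a_j .
\]
This is the hypergeometric series. Comparison with $a=0$ and $a=1/2$ gives the two bounds. If $|x|^q=\sum_jc_jHe_j(x)$, then $\Phi_{1-t}''(\sqrt t\,g)=\sum_jc_jj(j-1)t^{j/2-1}He_{j-2}(g)$, whose second moment is $m_q^2\xi''(t)$.

For $q=2$ the function $\xi''$ is constant. For $q<2$, the ratio $a_{j+1}/a_j$ is positive and nondecreasing. Kaluza's theorem \cite{Ka} says that in this case the reciprocal of $\sum_j a_jz^j$ is $1-\sum_{j\ge1}b_jz^j$ with all $b_j\ge0$. Since then $b_j\le a_j$, the series converges for $|z|<1$. So $1/\xi''$ is concave and nonincreasing on $[0,1)$, and so is its square root.
\end{proof}

\paragraph{Spherical spin glasses.} Let $\zeta(t)=\sum_{p\ge2}\gamma_p^2t^p$ with $\zeta'(1)<\infty$, and let $H_\zeta$ be the centred Gaussian process on $S^{d-1}$ with covariance $\zeta(\ip v{v'})$. For a polynomial $\zeta$, Chen and Sen \cite[Theorem 1]{CS} (see also \cite{JT}) proved that
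\begin{equation}\label{eq:CS}
\lim_{d\to\infty}\frac{\bE\sup H_\zeta}{\sqrt d}=\GS(\zeta):=\inf_\varphi\frac12\int_0^1\Big(\zeta''\varphi+\frac1\varphi\Big)dt .
\end{equation}
The infimum is over continuous, concave, nonincreasing functions $\varphi:[0,1]\to(0,\infty)$. In their notation, $\varphi(t)=L-\int_0^t\alpha$.

\begin{Lemma}\label{lem:GS}
Let $\zeta_n$ be the Taylor polynomials of $\zeta$. Then $\GS(\zeta):=\lim_n\GS(\zeta_n)$ exists and equals $\lim_dd^{-1/2}\bE\sup H_\zeta$. Moreover, $\GS(\zeta)\le\zeta'(1)^{1/2}$ and $\GS(\xi-1)\le\kappa_q$.
\end{Lemma}
\begin{proof}
Since $1-t^p\le p(1-t)$, the increments of $H_\zeta$ have variance at most $\zeta'(1)|v-v'|^2$. The Sudakov--Fernique inequality gives $\bE\sup H_\zeta\le(\zeta'(1)d)^{1/2}$. Writing $H_\zeta=H_{\zeta_n}+H_{\zeta-\zeta_n}$ with independent summands, we see that
\[
d^{-1/2}\,|\bE\sup H_\zeta-\bE\sup H_{\zeta_n}|\le(\zeta'(1)-\zeta_n'(1))^{1/2}.
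\]
The right-hand side tends to $0$ as $n\to\infty$, which proves all but the last assertion.

Now let $\zeta=\xi-1$. We have $\xi'(1)<\infty$ by Lemma~\ref{lem:xi}. By the same lemma, $\varphi=(\xi'')^{-1/2}+\eta$, extended continuously to $t=1$, is admissible in \eqref{eq:CS} for every $\eta>0$. As $\zeta_n''\le\xi''$, we obtain $\GS(\zeta_n)\le\kappa_q+\eta\xi'(1)/2$.
\end{proof}

\paragraph{Chaining.} We only need the following standard estimate.
\begin{Lemma}\label{lem:osc}
Let $\mathcal V\subset\{v\in\bR^d:|v|\le2\}$, and let $(Z_v)_{v\in\mathcal V}$ be a continuous process with values in a normed space. Suppose that $(\bE\|Z_v-Z_{v'}\|^p)^{1/p}\le b|v-v'|\,p/d$ for all $p\ge d$. Then, for $0<\rho\le1$,
\[
\sup\big(\|Z_v-Z_{v'}\|:\ |v-v'|\le\rho\big)\le Cb\rho\log(e/\rho),
\]
both in expectation and with probability at least $1-e^{-d}$. Here $C$ is an absolute constant.
\end{Lemma}
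\begin{proof}
For $j\ge0$ take a net of $\mathcal V$ of mesh $\rho_j=2^{-j}\rho$ with at most $(5/\rho_j)^d$ points. Then $Z_v-Z_{v'}$ is a sum of at most two links per level. At level $j$ there are at most $(5/\rho_j)^{2d}$ possible links, each of length at most $3\rho_j$. With $p=2d\log(5/\rho_j)$, the largest of them has $L^p$ norm at most $6eb\rho_j\log(5/\rho_j)$. Summing over $j$ bounds the $L^d$ norm of the supremum, and Markov's inequality concludes the proof.
\end{proof}

\subsection{Reduction to a Gaussian process}
\begin{Proposition}\label{prop:clt}
Let $b,\eps>0$. Let $(\phi_v)_{v\in S^{d-1}}$ be functions, continuous in $v$, with
\begin{equation}\label{eq:psi1}
\|\phi_v(X)\|_{\psi_1}\le b,\qquad\|\phi_v(X)-\phi_{v'}(X)\|_{\psi_1}\le b|v-v'|.
\end{equation}
Let $(G_v)$ be the centred Gaussian process with the same covariance as $(\phi_v(X))$. There exist $C_0,c>0$, depending only on $b,\eps$, such that for $N\ge C_0d$,
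\[
\bP\Big(\Big|\sqrt{N/d}\,\sup_v(P_N-P)\phi_v-d^{-1/2}\bE\sup_vG_v\Big|>\eps\Big)\le3e^{-cd}.
\]
\end{Proposition}
\begin{proof}
By Bernstein's inequality, for $N\ge d$, Lemma~\ref{lem:osc} applies to $\sqrt{N/d}\,(P_N-P)\phi_v$ and to $G_v/\sqrt d$. So we may replace the sphere by a net $\mathcal N$ with $\log|\mathcal N|\le C(b,\eps)d$. This costs $\eps/3$ and an event of probability $e^{-d}$. Choose $\beta=\beta(b,\eps)$ with $\log|\mathcal N|\le\eps\beta d/6$, and put $\lambda=\beta\sqrt{d/N}$. For $z_1,\dots,z_N\in\bR^{\mathcal N}$, the function
\[
F(z_1,\dots,z_N)=\frac1{\beta d}\log\sum_{v\in\mathcal N}\exp\Big(\lambda\sum_iz_i(v)\Big)
\]
is within $\eps/6$ of $(Nd)^{-1/2}\max_v\sum_iz_i(v)$. We compare the choice $z_i=(\phi_v(X_i)-P\phi_v)_v$ with the choice of independent copies of $G$. Fix $s_0=s_0(b)>0$ such that $\bE e^{4s_0|z_i(v)|}\le2$ in both cases. We may assume $\lambda\le s_0$.

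As a function of $z=z_i$ alone, $\beta dF$ equals a constant plus $\Lambda(\lambda)$, where $\Lambda(s)=\log\langle e^{sz}\rangle$. Here $\langle\cdot\rangle$ is the average for a probability measure on $\mathcal N$ that depends only on the other $z_j$. The expectations of $\Lambda'(0)$ and $\Lambda''(0)$ depend only on the first two moments of $z$. By Jensen's inequality, for $0\le s\le s_0$,
\[
|\Lambda'''(s)|\le8\frac{\langle|z|^3e^{sz}\rangle}{\langle e^{sz}\rangle}\le8\langle|z|^3e^{s_0|z|}\rangle\langle e^{s_0|z|}\rangle,
\]
and the right-hand side has expectation at most $C(b)$. Replacing the $z_i$ one at a time therefore changes $\bE F$ by at most $C(b)N\lambda^3/(\beta d)=C(b)\beta^2\sqrt{d/N}$. This is at most $\eps/6$ when $C_0$ is large.

Next, $|\Lambda(\lambda)|\le(\lambda/s_0)\log\langle e^{s_0|z|}\rangle$. So, given the other $z_j$, we have $\bE\exp(s_0|\Lambda(\lambda)|/\lambda)\le2$. The differences of the Doob martingale of $F$ thus have conditional $\psi_1$ norm at most $C(b)/\sqrt{Nd}$. Bernstein's inequality for martingales gives $\bP(|F-\bE F|>\eps/6)\le2e^{-cd}$. Adding the errors proves the proposition.
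\end{proof}

For $v\ne0$ let $f_v=|\ip\cdot v|^q/\bE|\ip Xv|^q$, so that $\Delta^\pm=\sup_{|v|=1}\pm(P_N-P)f_v$. On the unit sphere, the denominator lies in $[c(L),1]$ by H\"older's inequality. Also, $\big||x|^q-|y|^q\big|\le2(1+|x|+|y|)|x-y|$, and a product of two $\psi_2$ variables is a $\psi_1$ variable. Hence $(f_v)$ and $(-f_v)$ satisfy \eqref{eq:psi1} with $b=b(L)$. From now on, $G$ is the Gaussian process associated with $(f_v)$.

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
For Gaussian $X$, the covariance of $G$ is $\xi(\ip v{v'})-1$. Apply Proposition~\ref{prop:clt} to $\pm f_v$, and then Lemma~\ref{lem:GS}.
\end{proof}

In the same way, Theorem~\ref{th:lower} follows from the next proposition, which occupies the rest of the paper.

\begin{Proposition}\label{prop:main}
Fix $1\le q\le 2$ and $L\ge1$. For every sequence of isotropic $L$-sub-Gaussian vectors $X=X^{(d)}$ in $\bR^d$,
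\[
\liminf_{d\to\infty}d^{-1/2}\,\bE\sup_vG_v\ge\kappa_q .
\]
\end{Proposition}

\begin{Remark}\label{rem:worse}
The inequality can be strict. Let $X$ be $0$ or $\sqrt2$ times a standard Gaussian vector, each with probability $1/2$. Then $G$ has covariance $2(\xi-1)+1$, and the limit is $\sqrt2\,\kappa_q$.
\end{Remark}

We may assume that $X$ takes finitely many values. Indeed, fix $d$, take conditional expectations of $X$ on finite $\sigma$-algebras increasing to $\sigma(X)$, and put them back in isotropic position. These vectors converge to $X$ in $L^4$, and they are eventually $2L$-sub-Gaussian. The covariances of the corresponding Gaussian processes converge pointwise, so the expected maxima over each finite net converge. By Lemma~\ref{lem:osc}, the expected suprema converge too.

All limits below are taken as $d\to\infty$, unless stated otherwise.

\subsection{A change of density}
We use Lewis's position \cite{Le} for the exponent $2q$. Since $\bE|AX|^{2q}\ge(\tr A^\top A)^q$, the function $A\mapsto\bE|AX|^{2q}$ attains its minimum on $\{\det A=1\}$. Differentiating along $e^{sB}A$ with $\tr B=0$ shows that, at a minimizer, $\bE|AX|^{2q-2}(AX)(AX)^\top$ is a multiple of the identity. After rescaling, we obtain an invertible linear image $Y$ of $X$ such that
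\begin{equation}\label{eq:lewis}
\bE\,R^{2q-2}YY^\top=I,\qquad R=|Y|/\sqrt d .
\end{equation}
Taking traces gives $\bE R^{2q}=1$. Let $\nu$ be the law of $U=Y/R$ under the probability measure $R^{2q}d\bP$. It has finite support, and
\begin{equation}\label{eq:nu}
|u|^2=d\quad\text{on the support of }\nu,\qquad\int uu^\top d\nu(u)=I .
\end{equation}

\begin{Lemma}\label{lem:theta}
We have $\theta:=d^{-3}\iint\ip u{u'}^4\,d\nu(u)d\nu(u')\le CL^8d^{-1/3}\log^2(ed)$. In particular, $\theta\to0$.
\end{Lemma}
\begin{proof}
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $S=\bE YY^\top$, and let $\Pi$ be the projection onto the first $k$ eigenvectors. By \eqref{eq:lewis} and Jensen's inequality,
\[
k=\bE R^{2q-2}|\Pi Y|^2\ge d^{1-q}\,\bE|\Pi Y|^{2q}\ge d^{1-q}(k\lambda_k)^q .
\]
Thus $\lambda_k\le(d/k)^{1-1/q}\le(d/k)^{1/2}$, and $\tr S^2\le d\log(ed)$.

The inequality $\bE\ip Yv^4\le CL^4(\bE\ip Yv^2)^2$ is inherited from $X$. Let $Y'$ be an independent copy of $Y$. Using this inequality twice, the second time together with Minkowski's inequality, we get
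\[
\bE\ip Y{Y'}^4\le CL^4\,\bE|S^{1/2}Y|^4\le C^2L^8(\tr S^2)^2 .
\]
Now $d^3\theta=\bE(RR')^{2q}\ip U{U'}^4$. Let $0<r\le1$. By \eqref{eq:nu}, $\int\ip u{u'}^4d\nu(u')\le d^3$ whenever $|u|^2=d$. So each of the events $\{R<r\}$ and $\{R'<r\}$ contributes at most $r^{2q}d^3\le r^2d^3$. Outside these events, the integrand is $(RR')^{2q-4}\ip Y{Y'}^4\le r^{-4}\ip Y{Y'}^4$. Take $r=d^{-1/6}$.
\end{proof}

Let $(g_u)$ be independent standard Gaussian variables indexed by the support of $\nu$, and define
\[
W(a)=\sum_u\sqrt{\nu(u)}\,g_u\,a(u),\qquad H(v)=W(|\ip\cdot v|^q),\qquad D(v)=\bE|\ip Yv|^q .
\]
The covariance of $H$ is $\bE|\ip Yv|^q|\ip Y{v'}|^q$. Since $Pf_v=1$, the process $H/D$ is distributed, after a linear change of index, as $G$ plus one independent standard Gaussian variable. The variance of a Gaussian supremum is at most the largest variance. Consequently,
\begin{equation}\label{eq:Z}
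Z:=\sup_{v\ne0}\frac{H(v)}{D(v)}\qquad\text{satisfies}\qquad\bE Z=\bE\sup_vG_v\ge0,\qquad\Var Z\le C(L).
\end{equation}

\subsection{Stochastic Argument}
Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. For a function $a$ and a matrix $B$, both possibly complex, put
\[
Q_B(u)=\frac{u^\top Bu}d,\qquad T(a)=\int a(u)\,uu^\top d\nu(u).
\]
By \eqref{eq:nu}, $\|Q_B\|_\nu^2\le d^{-1}\int|Bu|^2d\nu=\|B\|_{(2)}^2$. Since $d^{-1}\tr(BT(a))=\int aQ_B\,d\nu$, duality gives
\begin{equation}\label{eq:contr}
\|Q_B\|_\nu\le\|B\|_{(2)},\qquad\|T(a)\|_{(2)}\le\|a\|_\nu .
\end{equation}
The tensor $\mathsf t=\int u^{\otimes4}d\nu$ has squared Euclidean norm $d^3\theta$. Hence
\begin{equation}\label{eq:four}
\iint|u^\top Bu'|^4\,d\nu(u)d\nu(u')=\ip{\mathsf t}{(B\otimes B\otimes\bar B\otimes\bar B)\mathsf t}\le\|B\|^4d^3\theta .
\end{equation}

For real $a$, consider the Gaussian matrix
\[
M(a)=d^{-1/2}\sum_u\sqrt{\nu(u)}\,g_u\,a(u)\,uu^\top,\qquad\text{for which}\qquad d^{-1}\tr(BM(a))=d^{-1/2}W(aQ_B).
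\]
We have $\bE\|M(a)\|_{(1)}^2\le\bE\|M(a)\|_{(2)}^2=\|a\|_\nu^2$. If $\|B\|\le1$, then $|Q_B|\le1$. So $\|M(a)\|_{(1)}$ is a Lipschitz function of $(g_u)$ with constant $\|a\|_\nu/\sqrt d$, and Gaussian concentration gives
\begin{equation}\label{eq:trace}
\big(\bE\|M(a)\|_{(1)}^p\big)^{1/p}\le\|a\|_\nu\big(1+C\sqrt{p/d}\big)\qquad(p\ge1).
\end{equation}

\paragraph{The Hessian at a fixed point.} The next lemma says that $M(a)$ is semicircular as seen from most points of the support of $\nu$. The proof is the usual resolvent argument for Gaussian matrices (see \cite{HT,BBH}), with \eqref{eq:four} controlling the variance.

\begin{Lemma}\label{lem:sc}
Fix $b,\sigma>0$. Let $a=a_d$ be deterministic real functions with $|a|\le b$ and $\|T(a^2)-\sigma^2I\|_{(2)}\to0$. Then, for every bounded continuous function $f$,
\[
\bE\Big\|Q_{f(M(a)/\sigma)}-\int f\,d\mu_{\rm sc}\Big\|_\nu^2\longrightarrow0 .
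\]
\end{Lemma}
\begin{proof}
Fix $z$ with $y=\operatorname{Im}z\ge2b$. Let $J=(M(a)-z)^{-1}$ and $\bar J=\bE J$. The matrix $J$ is symmetric, $\|J\|\le1/y$, and
\[
\frac{\partial Q_J(u)}{\partial g_{u'}}=-d^{-3/2}\sqrt{\nu(u')}\,a(u')\,(u^\top Ju')^2 .
\]
The Gaussian Poincar\'e inequality and \eqref{eq:four} give $\bE\|Q_J-Q_{\bar J}\|_\nu^2\le b^2y^{-4}\theta$. Gaussian integration by parts gives
\[
I+z\bar J=\bE\,M(a)J=-\bE\,T(a^2Q_J)J .
\]
The number $s=\int(\sigma x-z)^{-1}d\mu_{\rm sc}(x)$ satisfies $|s|\le1/y$ and $z+\sigma^2s=-1/s$. The last display can therefore be rewritten as
\[
\bar J-sI=s^2\big(T(a^2)-\sigma^2I\big)\bar J+s\,\bE\,T\big(a^2(Q_J-s)\big)J .
\]
Put $\mathcal E=(\bE\|Q_J-s\|_\nu^2)^{1/2}$. Using both parts of \eqref{eq:contr}, we obtain
\[
\mathcal E\le\|\bar J-sI\|_{(2)}+by^{-2}\sqrt\theta\le b^2y^{-2}\mathcal E+o(1)\le\mathcal E/4+o(1).
\]
Hence $\mathcal E\to0$.

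Now $Q_J(u)$ is the Stieltjes transform of the spectral measure of $M(a)$ at the unit vector $u/\sqrt d$. We have shown that it converges in $\bP\otimes\nu$-probability at every $z$ with $\operatorname{Im}z\ge2b$. So this spectral measure converges weakly, in probability, to the semicircle law of variance $\sigma^2$. As $f$ is bounded, the lemma follows.
\end{proof}

\paragraph{The Hessian at a random point.} Fix $0<\eps<1/2$. Choose $K=K(\eps)\ge1$ and a continuous function $f:\bR\to[0,K]$ that vanishes outside $[2-\eps,3]$ and satisfies $\int f\,d\mu_{\rm sc}=1$. For a symmetric matrix $\Sigma$ put $h_\Sigma=Q_\Sigma-1$. We call $\Sigma$ \emph{admissible} if $0\preceq\Sigma\preceq KI$. In that case $-1\le h_\Sigma\le K$ and $\|\Sigma-I\|\le K$.

\begin{Lemma}\label{lem:step}
Fix $\sigma>0$ and a bounded Lipschitz function $\psi:\bR\to\bR$, and write $\psi_v=\psi(\ip\cdot v)$. Let $v=v^{(d)}$ be random vectors, which may depend on $W$ in any way. Suppose that $\bP(|v|\le2)\to1$ and that $\|T(\psi_v^2)-\sigma^2I\|_{(2)}\to0$ in probability.

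Then there exist numbers $\eta_d\to0$ and admissible random matrices $\Sigma$, measurable with respect to $(W,v)$, such that $\|h_\Sigma\|_\nu\le\eta_d$, $\Sigma=I$ on $\{|v|>2\}$, and
\[
\liminf\ d^{-1/2}\,\bE W(\psi_vh_\Sigma)\ge(2-4\eps)\sigma .
\]
\end{Lemma}
\begin{proof}
Let $b=\sup|\psi|$. For $\eta>0$ define
\[
\Gamma_\eta(w)=\max\big(d^{-1/2}W(\psi_wh_\Sigma):\ \Sigma\text{ admissible},\ \|h_\Sigma\|_\nu\le\eta\big).
\]
This is nondecreasing in $\eta$. It is nonnegative, because $\Sigma=I$ is allowed. Choose $\alpha_d\to0$ so slowly that the deterministic set
\[
\mathcal V=\big\{w:\ |w|\le2,\ \|T(\psi_w^2)-\sigma^2I\|_{(2)}\le\alpha_d\big\}
\]
contains $v$ with probability tending to one. We claim that for every fixed $\eta>0$,
\begin{equation}\label{eq:unif}
\bP\Big(\inf_{w\in\mathcal V}\Gamma_\eta(w)\ge(2-4\eps)\sigma\Big)\longrightarrow1 .
\end{equation}

First take any deterministic sequence $w\in\mathcal V$. Let $M=M(\psi_w)$ and $\Sigma=f(M/\sigma)$. By Lemma~\ref{lem:sc}, $\|h_\Sigma\|_\nu\to0$ in probability, and hence $d^{-1}\tr\Sigma=1+\int h_\Sigma\,d\nu\to1$ in probability. By the choice of $f$,
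\[
d^{-1/2}W(\psi_wh_\Sigma)=d^{-1}\tr(M\Sigma)-d^{-1/2}W(\psi_w)\ge(2-\eps)\sigma\,d^{-1}\tr\Sigma-d^{-1/2}W(\psi_w).
\]
The last term has variance at most $b^2/d$. So, for large $d$, the median of $\Gamma_\eta(w)$ is at least $(2-2\eps)\sigma$ for all $w\in\mathcal V$.

Because of the constraint $\|h_\Sigma\|_\nu\le\eta$, the variable $\Gamma_\eta(w)$ is a Lipschitz function of $(g_u)$ with constant $b\eta/\sqrt d$. Therefore
\begin{equation}\label{eq:super}
\bP\big(\Gamma_\eta(w)<(2-3\eps)\sigma\big)\le\exp\Big(-\frac{\eps^2\sigma^2}{2b^2\eta^2}\,d\Big).
\end{equation}

Next, we have
\[
|\Gamma_\eta(w)-\Gamma_\eta(w')|\le K\|M(\psi_w)-M(\psi_{w'})\|_{(1)},\qquad\|\psi_w-\psi_{w'}\|_\nu\le\mathrm{Lip}(\psi)|w-w'|.
\]
By \eqref{eq:trace}, Lemma~\ref{lem:osc} applies to $w\mapsto M(\psi_w)$. It gives $\rho>0$, \emph{independent of $\eta$ and $d$}, such that with probability at least $1-e^{-d}$ we have $|\Gamma_\eta(w)-\Gamma_\eta(w')|\le\eps\sigma$ whenever $|w-w'|\le\rho$. The set $\mathcal V$ has a $\rho$-net with at most $(5/\rho)^d$ points. For small $\eta$, a union bound in \eqref{eq:super} over this net proves \eqref{eq:unif}. Larger $\eta$ follow by monotonicity.

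By a diagonal argument, \eqref{eq:unif} remains true for some sequence $\eta=\eta_d\to0$. On $\{|v|\le2\}$, let $\Sigma$ be a measurable maximizer in the definition of $\Gamma_{\eta_d}(v)$, and let $\Sigma=I$ otherwise. Then $d^{-1/2}W(\psi_vh_\Sigma)$ is always nonnegative, and it is at least $(2-4\eps)\sigma$ with probability tending to one.
\end{proof}

\subsection{The walk}
We now construct a random index $v$ for which $H(v)$ is large and $D(v)$ is not. Fix $0<\tau<1$ and an integer $n$. Put
\[
\delta=\frac{1-\tau}n,\qquad t_k=k\delta,\qquad\sigma_k=m_q\sqrt{\xi''(t_k)}>0 .
\]
Let $\vg_0,\dots,\vg_n$ be independent standard Gaussian vectors in $\bR^d$, independent of $W$. Let $\mathcal A_k$ be the $\sigma$-algebra generated by $W,\vg_0,\dots,\vg_{k-1}$. We set
\[
v_0=0,\qquad v_{k+1}=v_k+\sqrt{\delta/d}\;\Sigma_k^{1/2}\vg_k\quad(0\le k<n),\qquad v=v_n+\sqrt{\tau/d}\;\vg_n .
\]
Here $\Sigma_k$ is the $\mathcal A_k$-measurable matrix given by Lemma~\ref{lem:step} for the vector $v_k$, the function $\psi=\Phi_{1-t_k}''$ and $\sigma=\sigma_k$. We write $h_k=h_{\Sigma_k}$. Given $\mathcal A_k$, the increment $\ip u{v_{k+1}-v_k}$ is centred Gaussian with variance $\delta(1+h_k(u))$.

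\subsubsection{The walk is well defined}
Suppose that $\Sigma_0,\dots,\Sigma_{k-1}$ have been constructed. We check the two hypotheses of Lemma~\ref{lem:step} for $v_k$.

For $j<k$, given $\mathcal A_j$, the variable $|v_{j+1}|^2-|v_j|^2$ has mean $\delta(1+\int h_j\,d\nu)=\delta+o(1)$ and variance at most $(4K|v_j|^2+2K^2)/d$. So $|v_k|^2\to t_k$ in probability. This gives the first hypothesis.

For the second one, consider
\[
d\pi(u,u')=d^{-1}\ip u{u'}^2\,d\nu(u)d\nu(u').
\]
By \eqref{eq:nu}, this is a probability measure whose two marginals equal $\nu$. The function $\chi=\psi^2-\sigma_k^2$ is bounded and continuous, and $\bE\chi(\sqrt{t_k}\,g)=0$ by Lemma~\ref{lem:xi}. Moreover,
\begin{equation}\label{eq:pi}
\bE\|T(\psi_{v_k}^2)-\sigma_k^2I\|_{(2)}^2=\int\bE\big[\chi(\ip u{v_k})\,\chi(\ip{u'}{v_k})\big]\,d\pi(u,u').
\end{equation}
Put $S_j=(\ip u{v_j},\ip{u'}{v_j})$. Given $\mathcal A_j$ and $(u,u')$, the vector $S_{j+1}-S_j$ is centred Gaussian with covariance $\delta C_j$, where
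\[
C_j=\begin{pmatrix}1+h_j(u)&u^\top\Sigma_ju'/d\\ u^\top\Sigma_ju'/d&1+h_j(u')\end{pmatrix}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:four}, $\int(u^\top\Sigma_ju'/d)^2d\pi\le K^2\theta$. Together with $\|h_j\|_\nu\to0$, this shows that $C_j\to I_2$ in $L^2(\bP\otimes\pi)$. Hence, for $\lambda\in\bR^2$ and with expectations taken under $\bP\otimes\pi$,
\[
\bE e^{i\ip\lambda{S_{j+1}}}=\bE\big[e^{i\ip\lambda{S_j}}e^{-\delta\ip\lambda{C_j\lambda}/2}\big]=e^{-\delta|\lambda|^2/2}\,\bE e^{i\ip\lambda{S_j}}+o(1).
\]
So $S_k$ converges in law to $\mathcal N(0,t_kI_2)$. The right-hand side of \eqref{eq:pi} therefore tends to $(\bE\chi(\sqrt{t_k}\,g))^2=0$, as required.

\subsubsection{The gain along the walk}
Define
\[
V_k=d^{-1/2}W\big(\Phi_{1-t_k}(\ip\cdot{v_k})\big),\qquad0\le k\le n .
\]
Then $\bE V_0=0$. Integrating out $\vg_n$ gives $\bE V_n=d^{-1/2}\bE H(v)$. Now fix $k<n$, and write $s=1-t_k$ and $\psi=\Phi_s''$. Integrating out $\vg_k$ gives
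\begin{align}
\bE[V_{k+1}\mid\mathcal A_k]-V_k&=d^{-1/2}W\big(\Phi_{s+\delta h_k}(\ip\cdot{v_k})-\Phi_s(\ip\cdot{v_k})\big)\notag\\
&=\frac\delta2\,d^{-1/2}W(\psi_{v_k}h_k)+d^{-1/2}W\big(r(\ip\cdot{v_k},h_k)\big),\label{eq:taylor}
\end{align}
where, by Taylor's formula in the variance,
\[
r(x,h)=\frac14\int_0^{\delta h}(\delta h-y)\,\Phi^{(4)}_{s+y}(x)\,dy .
\]
For $h\in[-1,K]$, all variances occurring here are at least $s-\delta\ge\tau$. So $r$ is Lipschitz on $\bR\times[-1,K]$ with constant $C\delta^2$, and $r(x,0)=0$. In this subsection $C$ depends only on $q,\tau,K$.

Consider the Gaussian process $W(r(\ip\cdot w,h_\Sigma))$, indexed by $|w|\le2$ and admissible $\Sigma$. The variance of its increments is at most
\[
C\delta^4\big(|w-w'|^2+\|h_\Sigma-h_{\Sigma'}\|_\nu^2\big).
\]
By the Sudakov--Fernique inequality and \eqref{eq:trace},
\[
\bE\sup_{w,\Sigma}\Big(-W\big(r(\ip\cdot w,h_\Sigma)\big)\Big)\le C\delta^2\Big(2\sqrt d+K\sqrt d\;\bE\|M(1)\|_{(1)}\Big)\le C\delta^2\sqrt d .
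\]
This supremum is nonnegative, since $\Sigma=I$ is admissible. On $\{|v_k|>2\}$ we have $h_k=0$, and the remainder in \eqref{eq:taylor} vanishes. So the remainder has expectation at least $-C\delta^2$. The main term in \eqref{eq:taylor} is bounded from below by Lemma~\ref{lem:step}. Summing over $k$, we obtain
\begin{equation}\label{eq:gain}
\liminf\ d^{-1/2}\,\bE H(v)\ge(1-2\eps)\,m_q\sum_{k<n}\delta\sqrt{\xi''(t_k)}-C\delta .
\end{equation}

\subsubsection{The population norm at the end of the walk}
Fix $u$ in the support of $\nu$. After enlarging the probability space if necessary, we can write
\[
\ip uv=\sum_{k<n}\sqrt{\delta(1+h_k(u))}\;\omega_k+\sqrt\tau\,\omega_n ,
\]
where each $\omega_k$ is standard Gaussian and independent of everything preceding the $k$-th step. Since $|\sqrt{1+h}-1|\le|h|$ for $h\geq-1$, the variable $\ip uv$ is within $L^2$ distance
\[
e(u)=\Big(\delta\sum_{k<n}\bE h_k(u)^2\Big)^{1/2}
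\]
of the standard Gaussian variable $\sqrt\delta\sum_{k<n}\omega_k+\sqrt\tau\,\omega_n$. As $q\le2$, the function $m(u)=\bE|\ip uv|^q$ satisfies $m(u)^{1/q}\le m_q^{1/q}+e(u)$. We have $e\le K$ and $\|e\|_\nu\to0$. By the Cauchy--Schwarz inequality and the definition of $\nu$,
\begin{equation}\label{eq:D}
\bE D(v)=\bE\big[R^q\,m(U)\big]\le\|m\|_\nu\le m_q+o(1).
\end{equation}
The same representation gives
\begin{equation}\label{eq:D2}
\bE D(v)^2\le\int\bE|\ip uv|^{2q}\,d\nu(u)\le C(n,K).
\end{equation}

\subsubsection{Combining the estimates}
By definition, $H(v)\le Z\,D(v)$. From \eqref{eq:Z}, \eqref{eq:D} and \eqref{eq:D2},
\[
\bE H(v)\le\bE Z\cdot\bE D(v)+\big(\Var Z\cdot\bE D(v)^2\big)^{1/2}\le(m_q+o(1))\,\bE\sup_wG_w+O(1).
\]
Comparing with \eqref{eq:gain}, we get
\[
\liminf_{d\to\infty}d^{-1/2}\,\bE\sup_wG_w\ge(1-2\eps)\sum_{k<n}\delta\sqrt{\xi''(t_k)}-C(q,\tau,K)\,\delta .
\]
Let $n\to\infty$ with $\eps$ and $\tau$ fixed. The right-hand side tends to $(1-2\eps)\int_0^{1-\tau}\sqrt{\xi''(t)}\,dt$. Letting $\tau\to0$ and $\eps\to0$ proves Proposition~\ref{prop:main}.

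Since the sequence $X^{(d)}$ was arbitrary, the bound is uniform over isotropic $L$-sub-Gaussian vectors. Proposition~\ref{prop:clt}, applied to $(f_v)$ and to $(-f_v)$, now gives Theorem~\ref{th:lower}.\qed

\end{document}
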